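\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage[colorlinks,linkcolor=red,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\lmin}{\lambda_{\min}}

\begin{document}

\title{A Short Analysis of Adaptive Variance Reduction\\
for the Cubic Regularized Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Xiao and Zhang showed that a cubic regularized Newton method with
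adaptive variance reduction finds an $(\epsilon,\sqrt{\epsilon})$-approximate
local solution of an average of $N$ functions with
$\cO(N+N^{2/3}\epsilon^{-3/2})$ Hessian samples in expectation.
We give a short, self-contained proof for the same algorithm, under the same
assumptions and for a wider range of the regularization parameter.
One leave-one-out inequality replaces their fourth moment expansions, and it
treats sampling with and without replacement together.
Taking $L^p$ norms over the samples and the iteration counter jointly then
reduces the analysis to one scalar inequality.
The original theorem is stated for two output rules. We recover all of it for
the random rule. For the rule that selects the shortest steps, we recover the
step bound, show that the stated stationarity bounds are false, and prove them
with an extra logarithmic factor.

\paragraph{Keywords:}
cubic regularization, variance reduction, moment inequality,
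sampling without replacement, sample complexity.
\end{abstract}

\section{Introduction}

This paper concerns the finite-sum problem
\[
\min_{x\in\R^d}~F(x):=\frac1N\sum_{i=1}^N f_i(x),
\]
whose components $f_i$ are smooth and need not be convex.
Given a tolerance $\epsilon>0$, one seeks a point~$x$ with
\begin{equation}\label{eq:goal}
\|\nabla F(x)\|\le\epsilon,\qquad
\lmin\bigl(\nabla^2F(x)\bigr)\ge-\sqrt{\epsilon}.
\end{equation}
The cubic regularization (CR) method of Nesterov and Polyak~\cite{NP} reaches
such a point after $\cO(\epsilon^{-3/2})$ updates of the form
\begin{equation}\label{eq:CR}
\xi_t\in\arg\min_{\xi}\Bigl\{g_t^T\xi+\frac12\xi^TH_t\xi
+\frac{\sigma}{6}\|\xi\|^3\Bigr\},\qquad x_{t+1}=x_t+\xi_t,
\end{equation}
with $g_t=\nabla F(x_t)$ and $H_t=\nabla^2F(x_t)$.
Each update evaluates $N$ component Hessians.

The adaptive stochastic variance-reduced CR (SVRC) method of Zhang, Xiao and
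Zhang~\cite{ZXZ} estimates $g_t$ and $H_t$ from samples whose sizes depend on
the previous step. Their main result \cite[Theorems~2.7 and~2.9]{ZXZ} is that
it attains~\eqref{eq:goal} in expectation with $\cO(\epsilon^{-3/2})$ updates
and an expected $\cO(N+N^{2/3}\epsilon^{-3/2})$ Hessian samples, with no
logarithmic factor.\footnote{All references to \cite{ZXZ} are to the arXiv
version of November 2018.} We give a simpler proof of this result.

\subsection{Related works}

The one-step estimates for~\eqref{eq:CR} are due to Nesterov and
Polyak~\cite{NP}, and Cartis, Gould and Toint~\cite{CGT} analyzed the method
with inexact Hessians. The idea of charging the current error to the previous
step appears both in~\cite{ZXZ} and, for deterministic errors, in a note of
Wang, Zhou, Liang and Lan~\cite{Note}. We use it as well.

For random errors, the proof in~\cite{ZXZ} needs the third moment of the
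Hessian error. It expands the fourth moment of a sample mean into seven kinds
of terms, expands the fourth moment of a centered sample, and deduces five
moment bounds of lower order. These are matched to the one-step estimates by
weighted Young inequalities. Sampling without replacement requires a second and
longer evaluation of the seven terms.

Other analyses prove neighboring statements; see Table~\ref{tab:compare}.
The closest is that of Wang et al.~\cite{WZLL}, who treat nearly the same
algorithm with high probability and with larger samples.
Zhou, Xu and Gu~\cite{ZXG} treat fixed sample sizes, and Chayti, Doikov and
Jaggi~\cite{CDJ} give a streamlined general framework for that case.
Zhou and Gu~\cite{ZG} improve the dependence on $N$ by changing the estimator.
These works need Hessian smoothness only in the spectral norm, but they import
matrix concentration or moment inequalities and lose logarithmic factors, so
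they do not imply the theorem of~\cite{ZXZ}.
For momentum methods, Yang et al.~\cite{YHWP} handle the cubed Frobenius norm
directly, by a second-order Taylor expansion and a potential function.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Analysis & Tool for the Hessian error & Without replacement & Log factor\\
\hline
Zhang et al.~\cite{ZXZ} & fourth moment expansions & a further expansion & no\\
\hline
Wang et al.~\cite{WZLL} & matrix Bernstein & matrix Hoeffding--Serfling & yes\\
\hline
Chayti et al.~\cite{CDJ} & spectral norm moment bound & --- & yes\\
\hline
This paper & inequality~\eqref{eq:loo} & same argument & no\\
\hline
\end{tabular}
\caption{Probabilistic tools in analyses of SVRC methods.}
\label{tab:compare}
\end{table}

Our moment bound, Lemma~\ref{lem:moment}, is of Marcinkiewicz--Zygmund type,
and we claim no novelty for its statement. Far more general inequalities are
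known~\cite{DM}, and Hoeffding's comparison argument~\cite{Hoeffding} transfers
such bounds to sampling without replacement. We use neither result. The device
of leaving out one summand is borrowed from Stein's method~\cite{Stein};
see~\cite{Chatterjee} for moment inequalities obtained by that method.

\subsection{Contributions and outline}

The proof below has two lemmas, and it uses nothing beyond calculus and
H\"older's inequality. It is shorter for two reasons.

First, leaving out one sample bounds the $p$th moment of a sample mean by
moments of order $p-2$. The third moment thus follows from the first, and the
fourth is never needed. Sampling without replacement only adds a term of
favorable sign.

Second, we do not separate the errors from the steps in each iteration.
We regard every quantity as a function of both the samples and the iteration
counter, and compare it with a single number $R$, the $L^3$ norm of the step
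length. One scalar inequality bounds $R$. The gradient, the least eigenvalue
and the sample sizes are then read off from~$R$.

Section~\ref{sec:adaptive} states the algorithm, and
Sections~\ref{sec:conv} and~\ref{sec:samples} contain the whole proof.
They cover Theorem~2.7, Theorem~2.9 and Corollary~2.12 of~\cite{ZXZ} with one
exception: the stationarity bounds for output option~1, which are false as
stated. Section~\ref{sec:option1} refutes and corrects them.
Section~\ref{sec:fixed} applies the same argument to fixed sample sizes.

\section{The adaptive variance reduction method}\label{sec:adaptive}

Algorithm~\ref{alg} is the method of~\cite{ZXZ}. It runs $K$ stages of $m$
iterations, which we number consecutively by $t=0,\dots,T-1$, where $T=Km$.
Let $\tx_t=x_{m\lfloor t/m\rfloor}$ be the first point of the current stage,
and put
\[
r_t=\|\xi_t\|,\qquad
\bar r_t=\begin{cases}0&\text{if $m$ divides $t$},\\
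r_{t-1}&\text{otherwise},\end{cases}\qquad
\delta_t=\max\{\bar r_t,\sqrt\epsilon\},\qquad
D_t=\|x_t-\tx_t\|.
\]
Iteration $t$ draws nonempty uniform samples $\cS_t$ and $\cB_t$ from
$\{1,\dots,N\}$. Their sizes are determined by the past and satisfy
\begin{equation}\label{eq:sizes}
|\cS_t|\ge D_t^2/\delta_t^4,\qquad |\cB_t|\ge D_t^2/\delta_t^2.
\end{equation}
The estimates are
\begin{equation}\label{eq:est}
\begin{aligned}
g_t&=\nabla F(\tx_t)+\frac1{|\cS_t|}\sum_{i\in\cS_t}
 \bigl(\nabla f_i(x_t)-\nabla f_i(\tx_t)\bigr),\\
H_t&=\nabla^2F(\tx_t)+\frac1{|\cB_t|}\sum_{i\in\cB_t}
 \bigl(\nabla^2f_i(x_t)-\nabla^2f_i(\tx_t)\bigr).
\end{aligned}
\end{equation}
Sampling may be with or without replacement. In the latter case the sizes are
capped at $N$; a capped sample gives an exact estimate, for which the error
bounds below are trivial. We denote the errors by
\[
u_t=\|g_t-\nabla F(x_t)\|,\qquad v_t=\|H_t-\nabla^2F(x_t)\|_F .
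\]

\begin{algorithm2e}[t]
\caption{Adaptive SVRC \cite{ZXZ}}\label{alg}
\DontPrintSemicolon
\emph{Input:} $x_0\in\R^d$, integers $K,m\ge1$, and $\sigma,\epsilon>0$.\;
\For{$t=0,\dots,T-1$}{
 If $m$ divides $t$, evaluate $\nabla F(\tx_t)$ and $\nabla^2F(\tx_t)$.\;
 Draw samples obeying~\eqref{eq:sizes}, form~\eqref{eq:est},
 and take the step~\eqref{eq:CR}.\;
}
\emph{Output:} $x_{\tau+1}$, where\;
\quad Option 1: $\tau$ minimizes $r_t^3+\bar r_t^3$ over $0\le t<T$;\;
\quad Option 2: $\tau$ is uniform on $\{0,\dots,T-1\}$ and independent of the run.\;
\end{algorithm2e}

\subsection{Convergence analysis}\label{sec:conv}

Throughout the paper we work under the hypotheses of~\cite{ZXZ}.

\begin{assumption}\label{ass}
The gap $\Delta=F(x_0)-\inf F$ is finite, and there are $L,\rho>0$ such that
\[
\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|,\qquad
\|\nabla^2f_i(x)-\nabla^2f_i(y)\|_F\le\rho\|x-y\|
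\qquad\text{for all }i,x,y.
\]
\end{assumption}

The first lemma contains all the probability we need.

\begin{lemma}\label{lem:moment}
Let $a_1,\dots,a_N$ be vectors of norm at most $M$ in a Euclidean space, with
mean $\bar a$. Draw $Z_1,\dots,Z_n$ uniformly from the list
$(a_i-\bar a)_{i\le N}$, with or without replacement, and let
$W=\frac1n\sum_{j\le n}Z_j$. Then
\[
\E\|W\|^2\le \frac{M^2}{n},\qquad
\E\|W\|^3\le\Bigl(\frac{2M}{\sqrt n}\Bigr)^3 .
\]
\end{lemma}

\begin{proof}
Note that $\|Z_n\|\le2M$ and $\E\|Z_n\|^2\le M^2$. Let $V=W-Z_n/n$, and for
$p\ge2$ let $\phi(y)=\|y\|^{p-2}y$. Given the first $n-1$ draws, the mean of
$Z_n$ is $0$ with replacement and $-nV/(N-n+1)$ without. In both cases
$\E\langle\phi(V),Z_n\rangle\le0$. Since the draws are exchangeable,
\begin{equation}\label{eq:loo}
\E\|W\|^p=\E\langle\phi(W),W\rangle=\E\langle\phi(W),Z_n\rangle
\le\E\langle\phi(W)-\phi(V),Z_n\rangle .
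\end{equation}
For $p=2$ the right side is $\E\|Z_n\|^2/n$, which gives the first bound.
Applied to $n$ and to $n-1$ draws, that bound shows that $\E\|W\|$ and
$\E\|V\|$ are at most $M/\sqrt n$ (if $n=1$, then $V=0$).
For $p=3$, the vector $\phi(W)-\phi(V)=\|W\|(W-V)+(\|W\|-\|V\|)V$ has norm at
most $(\|W\|+\|V\|)\|Z_n\|/n$. So the right side of~\eqref{eq:loo} is at most
$(2M/\sqrt n)(4M^2/n)$.
\end{proof}

The second lemma is deterministic. It is a form of the standard one-step
estimates~\cite{NP,Note}.

\begin{lemma}\label{lem:step}
For any vector $g_t$ and symmetric matrix $H_t$, the step~\eqref{eq:CR}
satisfies
\begin{align}
\Bigl(\frac\sigma4-\frac\rho6\Bigr)r_t^3
 &\le F(x_t)-F(x_{t+1})+u_tr_t+\frac12v_tr_t^2,\label{eq:descent}\\
\|\nabla F(x_{t+1})\|
 &\le u_t+v_tr_t+\frac{\sigma+\rho}{2}r_t^2,\label{eq:grad}\\
-\lmin\bigl(\nabla^2F(x_{t+1})\bigr)
 &\le v_t+(\sigma+\rho)r_t.\label{eq:eig}
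\end{align}
\end{lemma}

\begin{proof}
We drop the subscript $t$. The cubic model is no larger at $\xi$ than at
$-\xi$, its gradient vanishes at $\xi$, and its Hessian there is positive
semidefinite. The Hessian of $\frac\sigma6\|\cdot\|^3$ at $\xi$ has norm
$\sigma r$, so
\begin{equation}\label{eq:opt}
g^T\xi\le0,\qquad g+H\xi=-\frac\sigma2r\xi,\qquad H\succeq-\sigma rI.
\end{equation}
The first two relations give
$g^T\xi+\frac12\xi^TH\xi=\frac12g^T\xi-\frac\sigma4r^3\le-\frac\sigma4r^3$.
The three claims now follow from the Taylor bounds
\begin{align*}
F(x+\xi)-F(x)&\le g^T\xi+\tfrac12\xi^TH\xi+ur+\tfrac12vr^2+\tfrac\rho6r^3,\\
\|\nabla F(x+\xi)\|&\le\|g+H\xi\|+u+vr+\tfrac\rho2r^2,\\
\nabla^2F(x+\xi)&\succeq H-(v+\rho r)I.\qedhere
\end{align*}
\end{proof}

For a sequence $X=(X_t)$ of nonnegative random variables, define
\[
[X]_p=\biggl(\frac1T\sum_{t=0}^{T-1}\E X_t^p\biggr)^{1/p},
\qquad\text{and set}\qquad R=[r]_3 .
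\]
This is the $L^p$ norm of $X_\tau$ under option~2, so it increases with $p$
and obeys H\"older's inequality. The number $R$ is finite: \eqref{eq:opt} gives
$\frac\sigma2r_t^2\le\|g_t\|+\|H_t\|r_t$, so by induction each iterate is
bounded by a deterministic constant.

\begin{theorem}[Iteration complexity]\label{thm:main}
Let $\sigma\ge5\rho+4L$, and define
\[
\kappa=\frac\sigma4-\frac{7\rho}6-L>0,\qquad
Q=\frac1\kappa\Bigl(\frac\Delta T+\frac23(\rho+L)\epsilon^{3/2}\Bigr).
\]
Then $R^3\le Q$, and both output options satisfy
$\E[r_\tau^3+\bar r_\tau^3]\le2Q$. Under option~2,
\begin{equation}\label{eq:main}
\E\|\nabla F(x_{\tau+1})\|\le\sigma Q^{2/3}+(L+2\rho)\epsilon,\qquad
\E\,\lmin\bigl(\nabla^2F(x_{\tau+1})\bigr)
\ge-2\sigma Q^{1/3}-2\rho\sqrt\epsilon .
\end{equation}
\end{theorem}

\begin{remark}
Theorem~2.7 of~\cite{ZXZ} assumes $\sigma>13\rho+4L$. With
$\kappa_0=\sigma/4-3\rho-L<\kappa$, its step bound is
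$\bigl(2\Delta/T+(5\rho+4L/3)\epsilon^{3/2}\bigr)/\kappa_0$, which exceeds $2Q$.
By subadditivity of fractional powers, \eqref{eq:main} gives its other two
bounds, $C_1^gT^{-2/3}+C_2^g\epsilon$ and $-C_1^HT^{-1/3}-C_2^H\sqrt\epsilon$,
with
\begin{align*}
C_1^g&=\sigma(\Delta/\kappa)^{2/3},&
C_2^g&=\sigma\bigl((\rho+L)/\kappa\bigr)^{2/3}+L+2\rho,\\
C_1^H&=2\sigma(\Delta/\kappa)^{1/3},&
C_2^H&=2\sigma\bigl((\rho+L)/\kappa\bigr)^{1/3}+2\rho .
\end{align*}
For every $\sigma>13\rho+4L$, these are at most four times the explicit
constants in the proof in~\cite{ZXZ}. They have the orders stated there when
$\sigma$ and $\kappa_0$ are of order $\rho+L$, as that statement implicitly
assumes.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the history before iteration $t$, and apply
Lemma~\ref{lem:moment} to the differences in~\eqref{eq:est}, with $M=LD_t$ for
the gradients and $M=\rho D_t$ for the Hessians. By~\eqref{eq:sizes}, the
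conditional moments satisfy
\[
\E_tu_t^{3/2}\le(\E_tu_t^2)^{3/4}\le L^{3/2}\delta_t^3,\qquad
\E_tv_t^3\le(2\rho)^3\delta_t^3 .
\]
Put $\theta=(R^3+\epsilon^{3/2})^{1/3}\ge R$. Since
$\sum_t\bar r_t^3\le\sum_tr_t^3$, we have $[\delta]_3\le\theta$, and therefore
\begin{equation}\label{eq:errors}
[u]_{3/2}\le L\theta^2,\qquad [v]_3\le2\rho\theta .
\end{equation}
Average~\eqref{eq:descent} over $t$ and take expectations. The values of $F$
telescope, and H\"older's inequality gives
\begin{equation}\label{eq:key}
\Bigl(\frac\sigma4-\frac\rho6\Bigr)R^3
\le\frac\Delta T+[u]_{3/2}R+\frac12[v]_3R^2 .
\end{equation}
By~\eqref{eq:errors}, the last two terms total at most $(L+\rho)\theta^2R$.
Also $\theta^2R\le\frac13(2\theta^3+R^3)=R^3+\frac23\epsilon^{3/2}$.
Hence $R^3\le Q$. A minimum is at most an average, so both options have
$\E[r_\tau^3+\bar r_\tau^3]\le2R^3\le2Q$.

For option~2, average \eqref{eq:grad} and~\eqref{eq:eig} in the same way:
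\begin{equation}\label{eq:readoff}
\begin{aligned}
\E\|\nabla F(x_{\tau+1})\|&\le[u]_{3/2}+[v]_3R+\tfrac12(\sigma+\rho)R^2,\\
-\E\,\lmin\bigl(\nabla^2F(x_{\tau+1})\bigr)&\le[v]_3+(\sigma+\rho)R .
\end{aligned}
\end{equation}
Insert~\eqref{eq:errors}, and use $\theta R\le\theta^2\le R^2+\epsilon$ and
$\theta\le R+\sqrt\epsilon$. Since $\sigma\ge5\rho+4L$, the right sides are at
most $\sigma R^2+(L+2\rho)\epsilon$ and $2\sigma R+2\rho\sqrt\epsilon$.
This proves~\eqref{eq:main}.
\end{proof}

\subsection{Bounding the Hessian and gradient sample complexities}
\label{sec:samples}

Let $B_H=KN+\sum_t|\cB_t|$ and $B_G=KN+\sum_t|\cS_t|$ count the Hessian and
gradient samples. In the next theorem, the hidden constants depend only on
$\Delta$, $L$, $\rho$ and $\sigma$.

\begin{theorem}[Sample complexity]\label{thm:samples}
Let $\sigma\ge5\rho+4L$ and $\epsilon\le1$. Run Algorithm~\ref{alg} with the
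smallest admissible sample sizes and with
\[
m=\bigl\lceil\min\{N^{1/3},\epsilon^{-3/2}\}\bigr\rceil,\qquad
K=\bigl\lceil\epsilon^{-3/2}/m\bigr\rceil .
\]
Then the bounds in~\eqref{eq:main} are $\cO(\epsilon)$ and
$-\cO(\sqrt\epsilon)$, and
\[
\E B_H=\cO\bigl(N+N^{2/3}\epsilon^{-3/2}\bigr),\qquad
\E B_G=\cO\bigl(N+N^{2/3}\epsilon^{-5/2}\bigr).
\]
Without replacement, moreover,
$\E B_G=\cO\bigl(N+N^{2/3}\epsilon^{-3/2}\min\{N^{1/3},\epsilon^{-1}\}\bigr)$.
\end{theorem}

\begin{proof}
We have $\epsilon^{-3/2}\le T\le3\epsilon^{-3/2}$, so $Q=\cO(\epsilon^{3/2})$,
which gives the first claim. The distance $D_t$ is at most the sum of the $m$
step lengths of its stage. Hence $D_t^3\le m^2\sum_jr_j^3$, with $j$ ranging
over that stage, and summing over $t$ gives
\begin{equation}\label{eq:drift}
[D]_3\le mR .
\end{equation}
Thus $[D]_2^2\le m^2Q^{2/3}=\cO(N^{2/3}\epsilon)$. Since
$\delta_t^2\ge\epsilon$,
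\[
\E B_H\le KN+T\bigl(1+[D]_2^2/\epsilon\bigr),\qquad
\E B_G\le KN+T\bigl(1+[D]_2^2/\epsilon^2\bigr).
\]
Either $m\ge N^{1/3}$ or $K=1$, so $KN\le N+N^{2/3}\epsilon^{-3/2}$, and both
bounds follow. Without replacement we also have $B_G\le2TN$, which gives the
last claim.
\end{proof}

Dividing $\epsilon$ by a constant yields~\eqref{eq:goal} in expectation.
This completes the proof of the main result.

\subsection{Analysis of the first output option}\label{sec:option1}

Theorem~2.7 of~\cite{ZXZ} also asserts its stationarity bounds for option~1,
for all $K$ and $m$. Its proof applies an error bound, established at each
fixed iteration, at the index $\tau$. Under option~1 this index depends on the
samples, and a step can be short precisely because the error is large.
The following example, constructed in Appendix~\ref{app:counter}, shows that
the assertion itself fails.

\begin{proposition}\label{prop:counter}
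For every $\sigma>0$ there are $c>0$ and $m$ with the following property.
For every $\epsilon\in(0,1]$ there is an instance of Assumption~\ref{ass} with
$d=1$, $N=4$ and $L=\rho=1$ on which option~1 gives
\[
\E|F'(x_{\tau+1})|\ge c,\qquad \E F''(x_{\tau+1})\le-c/2
\qquad\text{for all large }K .
\]
Here all indices are drawn independently, and the sample sizes are the smallest
admissible ones.
\end{proposition}

Taking $\sigma=18$, then $\epsilon$ small, then $K$ large contradicts both
asserted bounds. They become true after a logarithmic correction, which we
prove in Appendix~\ref{app:log}.

\begin{proposition}\label{prop:log}
Under option~1 and the hypotheses of Theorem~\ref{thm:main}, the
bounds~\eqref{eq:main} hold with their right sides multiplied by
$C\sqrt{\log(2T)}$, where $C$ is an absolute constant.
\end{proposition}

\section{Analysis of schemes with fixed sample sizes}\label{sec:fixed}

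Section~3 of~\cite{ZXZ} studies two non-adaptive methods by means of a Lyapunov
function with recursively defined weights. Both use $H_t$ from~\eqref{eq:est}
with $|\cB_t|=B$. The first takes $g_t=\nabla F(x_t)$. The second, due to Zhou,
Xu and Gu~\cite{ZXG}, takes $|\cS_t|=S$ and
\begin{align*}
g_t&=\nabla F(\tx_t)+\nabla^2F(\tx_t)(x_t-\tx_t)+\frac1S\sum_{i\in\cS_t}a_i,\\
a_i&=\nabla f_i(x_t)-\nabla f_i(\tx_t)-\nabla^2f_i(\tx_t)(x_t-\tx_t).
\end{align*}
For the random output, their rates also follow from~\eqref{eq:key}.
The same balance between the sample sizes and the stage length appears
in~\cite{CDJ}.

\begin{theorem}\label{thm:fixed}
Let $\sigma\ge3\rho$, $B\ge64m^2$ and $S\ge B^2$, and put
$Q'=8\Delta/(\sigma T)$. Under option~2, both methods satisfy
\[
\E\|\nabla F(x_{\tau+1})\|\le\sigma(Q')^{2/3},\qquad
\E\,\lmin\bigl(\nabla^2F(x_{\tau+1})\bigr)\ge-2\sigma(Q')^{1/3}.
\]
\end{theorem}

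\begin{proof}
Inequalities \eqref{eq:key}, \eqref{eq:readoff} and~\eqref{eq:drift} hold for
any estimates. Since $\|a_i\|\le\rho D_t^2/2$, Lemma~\ref{lem:moment}
and~\eqref{eq:drift} give
\[
[u]_{3/2}\le\frac{\rho[D]_3^2}{2\sqrt S}\le\frac{\rho R^2}{128},\qquad
[v]_3\le\frac{2\rho[D]_3}{\sqrt B}\le\frac{\rho R}{4}.
\]
As $(\frac16+\frac1{128}+\frac18)\rho\le\frac\sigma8$,
inequality~\eqref{eq:key} yields $R^3\le Q'$. Now apply~\eqref{eq:readoff}.
\end{proof}

Take $K=\lceil\epsilon^{-3/2}/m\rceil$, $B=\Theta(m^2)$ and $S=B^2$.
With $m=\Theta(N^{1/3})$, the first method uses
$\cO(N+N^{2/3}\epsilon^{-3/2})$ Hessian samples. With $m=\Theta(N^{1/5})$, the
second uses $\cO(N+N^{4/5}\epsilon^{-3/2})$ samples of each kind. The choices
in \cite[Theorems~3.4 and~3.8]{ZXZ} have $B=72m^2$ and $B=108m^2$, so both are
covered.

\section{Discussion}

We derived the complexity of adaptive SVRC from the leave-one-out
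inequality~\eqref{eq:loo} and the scalar inequality~\eqref{eq:key}.
The sampling rule affects convergence only through the two numbers $[u]_{3/2}$
and $[v]_3$, which is why adaptive and fixed sample sizes share one proof.

Lemma~\ref{lem:moment} uses the inner product behind the Frobenius norm, so the
argument does not replace matrix concentration when the Hessians are Lipschitz
only in the spectral norm. For option~1, Proposition~\ref{prop:counter} shows
that some unbounded factor is needed in a bound valid for all $K$ and $m$.
We have not shown that $\sqrt{\log(2T)}$ is the smallest such factor.

\appendix

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

We build an instance on which zero steps occur only at points far from
stationarity, and on which two consecutive zero steps are likely to occur.

\paragraph{The instance.}
Fix three smooth functions on $\R$:
\begin{itemize}
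\item $a$ has period $1$ and values in $[2,3]$, and $a'=1$ on
$[\frac13,\frac23]$;
\item $w$ has values in $[0,1]$ and compact support in $(0,1)$, and
$\{w=1\}=[\frac13,\frac23]$;
\item $\chi$ has values in $(0,1]$, equals $1$ for $x\le0$, and equals $e^{-x}$
for $x\ge1$.
\end{itemize}
Let $c>0$ and let $m,\ell$ be positive integers. For $i=1,2$, let $w_i(x)$ be
the sum of $w(x-j)$ over all integers $j<\ell$ with $j\equiv i\pmod2$.
The supports of $w_1$ and $w_2$ are disjoint and lie in $(-\infty,\ell)$.
Set $x_0=0$, and define functions vanishing at $0$ by
\begin{gather*}
F'(x)=-c\,a(x)\chi(x-\ell-m),\\
f_1'=(1-w_1)F',\qquad f_2'=(1-w_2)F',\qquad
f_3'=f_4'=\Bigl(1+\frac{w_1+w_2}2\Bigr)F'.
\end{gather*}
Then $F$ is the mean of the $f_i$ and is bounded below.\footnote{If the infimum
is required to be attained, cut $\chi$ off smoothly beyond the region reachable
in $T$ steps. This changes no iterate and does not increase $\Delta$.}
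The first three derivatives of each $f_i$ are bounded by $Ac$, where $A$ does
not depend on $c$, $m$ or $\ell$. Hence $|g_t|,|H_t|\le3Ac$.

By~\eqref{eq:opt}, we can fix $c\le1/A$ so small that every step has length
less than $\frac13$. In particular $L=\rho=1$ is admissible. Also
by~\eqref{eq:opt}, there is $s>0$, depending only on $c$ and $\sigma$, such
that $g_t\le-c/2$ implies $\xi_t\ge s$. Fix $m=\lceil2/s\rceil+2$.

\paragraph{Where zero steps occur.}
Write $x=x_t$ and $\tx=\tx_t$. The estimate $g_t$ is a convex combination of
the numbers $\gamma_i=f_i'(x)-f_i'(\tx)+F'(\tx)$, which satisfy
\begin{align*}
\gamma_i&=(1-w_i(x))F'(x)+w_i(\tx)F'(\tx)\le0\qquad(i=1,2),\\
\gamma_3=\gamma_4&\le F'(x)+\tfrac32c\,\bigl(w_1(\tx)+w_2(\tx)\bigr).
\end{align*}
If $\tx\ge\ell$, then $\gamma_3\le F'(x)<0$. If $\tx<\ell$, then $x<\ell+m$,
so $F'(x)\le-2c$ and $\gamma_3\le-c/2$. A zero step requires $g_t=0$, and
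therefore $w_1(x)=1$ or $w_2(x)=1$. Consequently
\begin{equation}\label{eq:bad}
r_t=0\quad\Longrightarrow\quad
F'(x_{t+1})\le-2c\ \text{ and }\ F''(x_{t+1})=-c .
\end{equation}

\paragraph{Two consecutive zero steps.}
Consider a stage with $\tx\le\ell-3$, and choose $i\in\{1,2\}$ such that $w_i$
vanishes near $\tx$. A closed interval $P$ of length $\frac13$ on which $w_i=1$
begins at most $2$ units to the right of $\tx$. Suppose that only the index $3$
is drawn until the iterate enters $P$. These steps lie in $[s,\frac13)$, so $P$
is entered within $m-2$ steps. Suppose that only the index $i$ is drawn in the
next two iterations. We have $f_i'=f_i''=0$ on $P$ and $f_i'=F'$ near $\tx$.
So $g_t=H_t=0$ in both iterations, and both steps are zero.

Every sample has size at most $n=\lceil m^2/\epsilon^2\rceil$. Given the past,
the event just described therefore has probability at least $q=4^{-2mn}$,
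which does not depend on $\ell$. Choose $J$ with
$\eta:=(1-q)^J\le1/(2A+2)$, and set $\ell=Jm+3$. The first $J$ stages all have
$\tx\le\ell-3$. Thus, for every $K\ge J$, the minimum of $r_t^3+\bar r_t^3$ is
zero with probability at least $1-\eta$. In that case~\eqref{eq:bad} applies at
$t=\tau$, however ties are broken. Since $|F''|\le Ac$ everywhere,
\[
\E|F'(x_{\tau+1})|\ge2c(1-\eta)\ge c,\qquad
\E F''(x_{\tau+1})\le-c(1-\eta)+Ac\eta\le-c/2 .
\]
This proves the proposition.\qed

\section{Proof of Proposition~\ref{prop:log}}\label{app:log}

In the setting of Lemma~\ref{lem:moment}, the mean value inequality gives
\[
\|\phi(W)-\phi(V)\|\le(p-1)\bigl(\|W\|^{p-2}+\|V\|^{p-2}\bigr)\|Z_n\|/n .
\]
Insert this into~\eqref{eq:loo} and induct on even $p$, applying the hypothesis
to both $n$ and $n-1$ draws. The result is $\E\|W\|^p\le(8pM^2/n)^{p/2}$.
By~\eqref{eq:sizes}, the variable
\[
Y=\max_{t<T}\max\Bigl\{\frac{u_t}{L\delta_t^2},\frac{v_t}{\rho\delta_t}\Bigr\}
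\]
thus satisfies $\E Y^p\le2T(8p)^{p/2}$. The least even
$p\ge\max\{4,\log(2T)\}$ gives
$(\E Y^3)^{1/3}\le e\sqrt{8p}=\cO\bigl(\sqrt{\log(2T)}\bigr)$.

Let $z=\max\{r_\tau,\delta_\tau\}$. By Theorem~\ref{thm:main},
$\E r_\tau^3\le2Q$ and $\E z^3\le2Q+\epsilon^{3/2}$.
By \eqref{eq:grad} and~\eqref{eq:eig},
\[
\|\nabla F(x_{\tau+1})\|\le(L+\rho)Yz^2+\sigma r_\tau^2,\qquad
-\lmin\bigl(\nabla^2F(x_{\tau+1})\bigr)\le\rho Yz+2\sigma r_\tau .
\]
Take expectations, apply H\"older's inequality, and use $L+\rho\le\sigma$.\qed

\end{document}
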